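# One Exit Gate for Every Compute Budget in Looped Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ouro looped language models train one exit gate and meet different compute budgets by moving a threshold on its cumulative exit probability. We ask when this single knob can be optimal at all budgets at once. With $T\ge3$ loops, Ouro's entropy-regularized objective fails for every prior and coefficient: its exact minimizer can recover only about $2/T$ of the attainable loss reduction. We then classify the objectives that succeed, extending Savage's theorem on proper losses from one decision to optimal stopping. Ouro's task term and exit criterion can stay, but the regularizer must act on the *cumulative* exit probabilities. Finally, for exit tests from any class of VC dimension $D$, we merge the best rules for separate budgets into one deterministic gate that matches all of them to error $\varepsilon$. This takes $\tilde O(D/\varepsilon^2)$ examples, which up to logarithms is the cost of learning a single budget.

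## 1 Introduction

A looped language model applies one block of layers up to $T$ times and can predict after any pass. In Ouro, Zhu et al. [1] attach a gate that defines a distribution over exit steps. They train it first with an entropy-regularized objective (Stage I) and then on observed loss improvements (Stage II). At inference they use Q-exit [2], which stops when the cumulative exit probability reaches a threshold $q$. Sweeping $q$ gives a whole compute–accuracy curve without retraining.

This design asks a lot of the gate. Stage I puts no price on compute, yet its output is used at every price. It also scores a sampled exit, while deployment uses a quantile. This raises the question:

> **Can one gate, by changing only its threshold, match gates trained separately for every budget?**

It can, but Ouro's objectives do not produce such a gate. We split the question in two:

1. If the gate is unrestricted, which training objectives give the optimal curve?
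2. If gates come from a restricted class, can one gate still compete with the best member of the class at each budget?

### Our Contribution

- **A failure of entropy regularization.** Stage I can misrank tokens even with unlimited data and exact optimization (Proposition 1).
- **A classification of the objectives that work.** Under a regularity condition, they are the averages over thresholds of the compute-penalized Q-exit loss (Theorem 1). One of them differs from Stage I in a single term.
- **All budgets for nearly the sample cost of one.** Arbitrary budget-specific rules can be merged into one gate, with a sample overhead independent of $T$ (Theorem 2).

## 2 Related Works

Ouro's objective descends from PonderNet [3], and Q-exit comes from PALBERT [2]. Recent experiments compare such gates with post-hoc exit criteria [4] and revise Ouro's regularizer [5]. Two lines of theory bear on our question.

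**Perspective 1: Optimal Stopping.** For a known distribution, one index process solves the stopping problem at every price [6, 7]. Its link to convex control of a monotone process is classical [8, 9]. Dianetti, Ferrari and Xu [10] regularize randomized stopping by cumulative residual entropy and recover an optimal stopping time as a quantile. Yang et al. [11] derive index policies for cascades with Markov losses. The sufficiency half of Theorem 1 is a discrete version of these ideas. The new half is necessity, which determines the objective from the behavior of its minimizers.

**Perspective 2: Proper Losses and Omniprediction.** When $T=2$ there is only one decision. The losses that elicit its expected gain were classified by Savage [12] and written as mixtures over prices in [13, 14]. Competing with a hypothesis class at all prices is then a case of omniprediction [15]. Near-optimal sample bounds are known for randomized predictors [16] and for deterministic ones [17, 18]. These results concern a single decision: applied to (token, loop) pairs, they may select loop 4 while rejecting loop 3. For stopping rules, sample bounds for a fixed objective appear in [19].

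Theorem 2 obtains the deterministic near-optimal rate for every horizon. We take the price grid and pairwise merging from Gibbs and Tibshirani [17], and the comparison of unions with intersections from Topkis [20]. The new ingredient is a penalized merge that preserves the order of loops.

## 3 Early Exit as Optimal Stopping

### 3.1 Gates, Exit Rules and Prices

Freeze the language model, let $T\ge2$, and put $n=T-1$. An **instance** is a probability space with a filtration $\mathcal I_1\subseteq\dots\subseteq\mathcal I_n$ and a random loss vector $\ell\in[0,\infty)^T$. Here $\mathcal I_t$ is what the gate can see after $t$ loops, and $\ell_t$ is the loss of exit $t$. Losses depend on the target token, so they need not be visible. Write $\Delta_t=\ell_t-\ell_{t+1}$ for the gain from continuing past loop $t$. In a finite instance, every point has positive probability.

An **exit rule** is a variable $\tau\in\{1,\dots,T\}$ with $\{\tau\le t\}\in\mathcal I_t$ for $t\le n$. A **gate** is an adapted sequence $0\le F_1\le\dots\le F_n\le1$, with $F_0=0$ and $F_T=1$. Ouro writes it as $F_t=1-\prod_{s\le t}(1-\lambda_s)$. The exit probabilities are $p_t=F_t-F_{t-1}$, and Q-exit is
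$$\tau_q=\min\{t:F_t\ge q\},\qquad\text{so that}\qquad \tau_q>t\iff F_t<q .$$

At a price $c$ per extra loop, a rule costs $J_c(\tau)=\mathbb E[\ell_\tau+c(\tau-1)]$. Pointwise,
$$\ell_\tau+c(\tau-1)=\ell_1+\sum_{t=1}^n(c-\Delta_t)\mathbf 1\{\tau>t\}.\tag{1}$$

A budget is an upper bound on $\mathbb E\tau$, and we allow a random choice of threshold to meet it. On a finite instance, linear programming duality shows that a gate attains the least possible loss at every budget if and only if, for every $c>0$, some $\tau_q$ minimizes $J_c$ over all exit rules.

**Definition 1.** An objective $\mathcal L(F,\ell)$ is **regular** if it is continuous and $\mathbb E\mathcal L$ has exactly one minimizing gate on each finite instance. It is **budget-optimal** if this gate always attains the least possible loss at every budget.

### 3.2 Stage I: Entropy Regularization

For $\beta>0$ and a prior $\pi$ with full support, the Stage I objective is
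$$\mathcal L_{\rm I}=\sum_t p_t\ell_t+\beta\,\mathrm{KL}(p\,\|\,\pi).$$
It is continuous and strictly convex in $F$, hence regular.

**Proposition 1.** *Fix $T\ge3$, $\beta$, $\pi$ and $\varepsilon>0$. There is an instance with two equally likely token types and nonincreasing losses on which the following holds. At budget $3/2$, Q-exit with the minimizer of $\mathcal L_{\rm I}$ obtains at most a fraction $2/T+\varepsilon$ of the best loss reduction from $\mathbb E\ell_1$.*

In this example the gate ranks tokens by their total gain and ignores how many loops that gain takes. With Ouro's settings ($T=4$, $\beta=0.05$, uniform prior) and gains of about one nat, the fraction is below $0.53$. Appendix A gives the proof.

### 3.3 Stage II: Improvement Labels

As stated in [1], Stage II fits $\lambda_t$ to a function of $\Delta_{t-1}$, a gain that has already been collected. For an unrestricted gate, $\ell_T$ then affects only $\lambda_T$, which Q-exit never reads. Shifting the labels by one loop does not suffice when $T\ge3$. In that case $\lambda_1$ depends only on $\Delta_1$, so it cannot separate a token that improves later from one that never improves.

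## 4 Understanding Which Objectives Serve Every Budget

**Theorem 1 (Informal).** *Let $c(q)$ be a strictly decreasing schedule that covers all positive prices, and let $\mu$ give positive weight to every range of thresholds. Then*
$$\mathcal L(F,\ell)=a(\ell)+\int_0^1\big[\ell_{\tau_q}+c(q)(\tau_q-1)\big]\,\mathrm d\mu(q)\tag{2}$$
*is budget-optimal. Conversely, every regular budget-optimal objective has this form on the range of outputs that it assigns to loops worth a positive price.*

Appendix B gives the formal statement and proof. The converse assumes no convexity, no differentiability and no particular dependence on $\ell$.

**Consequences for regularization.** Suppose the objective is the expected task loss plus a regularizer. On the range above, the theorem forces the regularizer to be $\sum_t\varphi(F_t)$, with the same strictly convex $\varphi$ at every loop. For $T\ge3$ this excludes every penalty $\sum_t f_t(p_t)$ with continuous strictly convex $f_t$. Changing the prior, or using a Tsallis or $\chi^2$ penalty, therefore cannot repair Stage I.

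**A corrected objective.** Take $\mu$ uniform, $a=0$ and $c(q)=\beta\ln\frac{1-q}{q}$. With $h_2$ the binary entropy, (2) becomes
$$\mathcal L_{\rm CDF}=\sum_{t=1}^T p_t\ell_t-\beta\sum_{t=1}^{T-1}h_2(F_t).\tag{3}$$
For its minimizer, the threshold $q=1/(1+e^{c/\beta})$ is optimal at price $c$, whatever the instance. At $T=2$, (3) is exactly Ouro's objective, so the failure begins with the third loop.

## 5 Learning One Gate from a Restricted Class

Practical exit tests come from a small class, such as linear threshold functions of the hidden state. The best rule in the class for a low budget may then deepen different tokens from the best rule for a high budget. Q-exit cannot switch between such rules, because raising $q$ never removes a loop from any token. Even so, this constraint costs almost nothing.

**Theorem 2 (Informal).** *Let losses lie in $[0,1]$, and consider the rules that exit when a test from a class of VC dimension $D$ first fires. From $\tilde O(D/\varepsilon^2)$ examples one can learn a single deterministic gate with the following property, with high probability. For every rule in the class, the gate's Q-exit curve has a point with at most $\varepsilon$ more loss and at most $\varepsilon$ more compute, measured as a fraction of full depth.*

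No assumption is made on the distribution, and $T$ enters the sample size only through a logarithm. The algorithm fits one rule per price and then merges neighboring groups of rules. Appendix C gives the formal statement and proof.

## 6 More Discussion

**Budgets that change during inference.** A table of separate gates requires the budget to be known in advance. With one gate, a server can raise $q$ gradually across a batch and stop at any level. Every loop already executed belongs to the rule for that level, so no work is discarded.

**Exploration.** By Theorem 3 below, a budget-optimal gate gives zero mass to an exit that is skipped at every price, as long as later loops remain worth paying for. Such a gate would not train all exits during pre-training. This suggests keeping Stage I for the backbone and using (3) in place of Stage II.

**Scope.** We assume that a token's losses do not depend on where other tokens exit. This holds for fully unrolled training passes and for a one-token answer after a full prefill. It does not cover generation with missing cache entries. We report no experiments.

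## 7 Conclusion

A single exit threshold can serve every compute budget. For unrestricted gates, this requirement determines the objective up to a price schedule and a weighting of thresholds, and it rules out the entropy of the exit distribution. For restricted gates, it can be met at nearly the statistical cost of one budget. Extending these results to exits that affect later tokens remains open.

## Appendix A: The Entropy-Regularized Gate

*Proof of Proposition 1.* Type A has losses $(a,\dots,a,0)$ and type B has losses $(b,0,\dots,0)$. The type is visible after loop 1, so the minimizer is $p_t\propto\pi_te^{-\ell_t/\beta}$. Thus
$$F_{T-1}(\mathrm A)=\Big(1+\tfrac{\pi_T}{1-\pi_T}e^{a/\beta}\Big)^{-1},\qquad F_1(\mathrm B)=\Big(1+\tfrac{1-\pi_1}{\pi_1}e^{b/\beta}\Big)^{-1}.$$
Set $a=b+\beta\ln\frac{(1-\pi_1)(1-\pi_T)}{\pi_1\pi_T}$, which makes these two numbers equal. Then B gets a second loop exactly when A gets all $T$ loops.

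Each threshold therefore either gains nothing, or gains $(a+b)/2$ using at least $T/2$ extra loops on average. The budget allows $1/2$ extra loop, so any mixture of thresholds gains at most $(a+b)/(2T)$. Giving a second loop only to B meets the budget and gains $b/2$. The ratio $(a+b)/(bT)$ tends to $2/T$ as $b\to\infty$. ∎

## Appendix B: Classification of Budget-Optimal Objectives

Call a measure on an open interval **admissible** if it is atomless, finite on compact subintervals and positive on open subintervals. Integrals $\int_x^y$ are oriented.

### B.1 The index

We first recall the classical solution [6, 7]. On a finite instance, define
$$W_T(c)=0,\qquad W_t(c)=\mathbb E\big[\Delta_t-c+W_{t+1}(c)^+\mid\mathcal I_t\big]\quad(t\le n).$$
At each sample point, $W_t$ is a continuous decreasing bijection of $\mathbb R$. Let $G_t$ be its zero, and put $M_t=\min_{s\le t}G_s$. Substituting the recursion into (1) and telescoping gives
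$$J_c(\tau)=\mathbb E[\ell_1-W_1^+]+\sum_{t\le n}\mathbb E\big[W_t^+\mathbf 1\{\tau=t\}+W_t^-\mathbf 1\{\tau>t\}\big].$$
This identity gives (I1) below. Backward induction gives (I2) and (I3).

- **(I1)** The rule with $\{\tau>t\}=\{M_t>c\}$ minimizes $J_c$. It is the only minimizer if $c$ is not a value of any $G_t$.
- **(I2)** If $\mathbb E[\Delta_t\mid\mathcal I_t]$ is nonincreasing in $t$ at every point, it equals $M_t$.
- **(I3)** On a one-point instance, $G_t=\max_{u>t}(\ell_t-\ell_u)/(u-t)$.

**Theorem 3 (Formal version of Theorem 1).**

*(i) Let $c:(0,1)\to\mathbb R$ be continuous and strictly decreasing, with range containing $(0,\infty)$. Let $\mu$ be admissible with $\int(1+|c|)\,\mathrm d\mu<\infty$, and let $a$ be continuous. Then (2) is regular and budget-optimal. For its minimizer, $\tau_q$ minimizes $J_{c(q)}$ for every $q\in(0,1)$.*

*(ii) Let $\mathcal L$ be regular and budget-optimal. There are an open interval $Q\subseteq(0,1)$, a point $q_0\in Q$, a continuous decreasing bijection $c:Q\to(0,\infty)$, an admissible $\mu$ on $Q$ and a function $a$ such that*
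$$\mathcal L(F,\ell)=a(\ell)+\sum_{t=1}^n\int_{F_t}^{q_0}\big(c(q)-\Delta_t\big)\,\mathrm d\mu(q)\tag{4}$$
*for all $\ell$ and all $F_1\le\dots\le F_n$ in $Q$. On every finite instance, the minimizer satisfies $F_t=c^{-1}(M_t)$ wherever $M_t>0$.*

By (1), formula (2) is formula (4) up to a term that does not depend on $F$.

### B.2 Eliciting one mean

The first lemma is Savage's theorem [12]. We prove it because we need it for arbitrary outcome sets.

**Lemma 1.** *Let $S$ be an open interval, $Z$ a set and $\Delta:Z\to\mathbb R$ onto. Let $f:S\times Z\to\mathbb R$ be continuous in its first argument. Suppose that, under every finitely supported law with $\mathbb E\Delta=x\in S$, the point $x$ uniquely minimizes $\mathbb Ef(\cdot,z)$. Then for some admissible $\nu$,*
$$f(y,z)-f(x,z)=\int_x^y(w-\Delta(z))\,\mathrm d\nu(w).$$

*Proof.* Fix $[\alpha,\alpha']\subset S$ and choose $z_\pm$ with $\Delta(z_-)<\alpha$ and $\Delta(z_+)>\alpha'$. Define continuous functions $A,u$ by $f(y,z_\pm)=A(y)-\Delta(z_\pm)u(y)$. For $x<y$ in $[\alpha,\alpha']$, the mixtures of $z_\pm$ with means $x$ and $y$ give
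$$x\,(u(y)-u(x))<A(y)-A(x)<y\,(u(y)-u(x)).$$
So $u$ is strictly increasing, and refining partitions gives $A(y)-A(x)=\int_x^yw\,\mathrm du(w)$.

For any $z$, put $r(y)=f(y,z)-A(y)+\Delta(z)u(y)$. For a small $\epsilon>0$, every mean $x\in[\alpha,\alpha']$ is attained by a law with weight $\epsilon$ on $z$ and the rest on $z_\pm$. Its expected loss at $y$ is $A(y)-xu(y)+\epsilon r(y)$. Optimality under the means $x$ and $y$ gives
$$\epsilon|r(y)-r(x)|\le(y-x)(u(y)-u(x)).$$
Summing over finer and finer partitions shows that $r$ is constant. This proves the formula on $[\alpha,\alpha']$ with $\nu=\mathrm du$. The formula determines $\nu$, by comparing two values of $\Delta$, so the measures for different intervals agree. ∎

### B.3 Eliciting means in sequence

A vector of means that is reported all at once admits losses that couple its coordinates. The next lemma shows that reporting them in sequence forbids any coupling. For $b\in(0,\infty]$, let $U_k(b)=\{m:b>m_1>\dots>m_k>0\}$.

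**Lemma 2.** *Let $\Delta:Z\to\mathbb R^k$ be onto, and let $f:U_k(b)\times Z\to\mathbb R$ be continuous in its first argument. Suppose the following holds for every random $z$ on a finite filtered space: if the process $m_t=\mathbb E[\Delta_t(z)\mid\mathcal I_t]$ lies in $U_k(b)$, it uniquely minimizes $\mathbb Ef(\cdot,z)$ among adapted processes in $U_k(b)$. Then there are admissible $\nu_1,\dots,\nu_k$ on $(0,b)$ with*
$$f(m',z)-f(m,z)=\sum_{t=1}^k\int_{m_t}^{m'_t}(w-\Delta_t(z))\,\mathrm d\nu_t(w).\tag{5}$$

*Proof.* We use induction on $k$, with Lemma 1 as the base case. For $k>1$, write $m=(x,y)$ with $y=(y_2,\dots,y_k)$, and put $\Delta'=(\Delta_2,\dots,\Delta_k)$.

**Freezing the first coordinate.** Fix $x\in(0,b)$. Take any finite space, filtered by times $2,\dots,k$, on which the conditional means of $\Delta'$ lie in $U_{k-1}(x)$. Halve its probabilities and add a point of probability $1/2$ that is recognized at time 2. Give this point an outcome with $\Delta'\in U_{k-1}(x)$, and choose its $\Delta_1$ so that $\mathbb E\Delta_1=x$. Let $\mathcal I_1$ be trivial.

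Apply the hypothesis to competitors that change only $y$, and only on the original space. It shows that $f(x,\cdot,\cdot)$ satisfies the hypothesis for $k-1$ with bound $x$. By induction, there are admissible $\nu_t^x$ on $(0,x)$ with
$$f(x,y',z)-f(x,y,z)=\sum_{t\ge2}\int_{y_t}^{y'_t}(w-\Delta_t(z))\,\mathrm d\nu^x_t(w).\tag{6}$$

**Moving the first coordinate.** Fix $b'\in(0,b)$. Let $Z'$ be the set of finitely supported laws $P$ on $Z$ whose mean $y(P)=\mathbb E_P\Delta'$ lies in $U_{k-1}(b')$. Consider spaces in which $\mathcal I_1$ is trivial, a random $P\in Z'$ is revealed at time 2, and $z\sim P$ is never revealed. They show that Lemma 1 applies on $(b',b)$, with outcomes $P$, mean map $\mathbb E_P\Delta_1$ and loss $\mathbb E_Pf(x,y(P),z)$. Call the resulting measure $\nu_1$.

Fix $x,x'\in(b',b)$. For $y\in U_{k-1}(b')$, put
$$g(y,z)=f(x',y,z)-f(x,y,z)-\int_x^{x'}(w-\Delta_1(z))\,\mathrm d\nu_1(w).$$
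Lemma 1 gives
$$\mathbb E_P\,g(y(P),z)=0\quad\text{for all }P\in Z'.\tag{7}$$
The increments of $g$ in $y$ are given by (6), with the signed measures $\xi_t=\nu_t^{x'}-\nu_t^x$ in place of $\nu_t^x$.

**Ruling out interaction.** Fix $t\ge2$ and $0<u<s<v<b'$. Choose $y^u,y^v\in U_{k-1}(b')$ that differ only in coordinate $t$, where they equal $u$ and $v$. Choose outcomes $z^u,z^v$ with these values of $\Delta'$. Applied to point masses, (7) gives $g(y^u,z^u)=g(y^v,z^v)=0$. Applied to the mixture whose $t$-th mean is $s$, it then gives
$$(v-s)\int_u^s(w-u)\,\mathrm d\xi_t+(s-u)\int_s^v(v-w)\,\mathrm d\xi_t=0 .$$
So $\xi_t$ annihilates every tent function. Tents span the compactly supported continuous piecewise linear functions, hence $\xi_t=0$ on $(0,b')$.

It follows that $g$ depends only on $z$. By (7), it vanishes when $\Delta'(z)\in U_{k-1}(b')$. That set is open, so any other $z$ can be mixed into such an outcome with a small positive weight while staying in $Z'$. Then (7) gives $g\equiv0$.

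**Assembling.** Since $b'$ was arbitrary, the measures $\nu_t^x$ agree where they overlap and define one $\nu_t$ on $(0,b)$. The identity $g\equiv0$ determines $\nu_1$, so its versions for different $b'$ also agree. To go from $m$ to $m'$, first move $y$ close to zero, then move $x$, and then move $y$ to its target. Adding the three increments gives (5). ∎

### B.4 Proof of Theorem 3

**Sufficiency.** By (1), the objective is a continuous function of $\ell$ plus $\sum_t\int_{F_t}^1(c(q)-\Delta_t)\,\mathrm d\mu$, so it is continuous. Its expectation is
$$\mathbb Ea(\ell)+\int J_{c(q)}(\tau_q)\,\mathrm d\mu(q).$$
Define a gate by $F^*_t=\sup\{q:c(q)\ge M_t\}$. For $q\in(0,1)$ we have $F_t^*<q$ exactly when $M_t>c(q)$. By (I1), $F^*$ minimizes the integrand for every $q$.

Any other minimizer must minimize the integrand for $\mu$-almost every $q$. By the uniqueness in (I1), it has the same $\tau_q$ as $F^*$ for almost every $q$. Distinct gates have different $\tau_q$ on an interval of thresholds, so $F^*$ is the only minimizer. This proves (i).

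**The gate must report the index.** Now let $\mathcal L$ be regular and budget-optimal. Take two finite instances, with minimizers $F,F'$ and indices $M,M'$. We claim that
$$M_t(\omega)>\max\{M'_{t'}(\omega'),0\}\quad\Longrightarrow\quad F_t(\omega)<F'_{t'}(\omega').\tag{8}$$
Form their disjoint union with equal weights, revealing the component at loop 1. The indices are unchanged, and the minimizer restricts to $F$ and $F'$. Pick a price strictly between the two sides of the hypothesis that is not a value of any $G_s$. By (I1), the only optimal rule has $\tau(\omega)>t$ and $\tau(\omega')\le t'$. This rule must be some $\tau_q$, so $F_t(\omega)<q\le F'_{t'}(\omega')$.

For $m>0$, let $\psi(m)$ be the minimizing $F_1$ on the one-point instance $\ell_t=(T-t)m$, where $M_1=m$. By (8), $\psi$ is strictly decreasing. It is continuous, because the unique minimizer of a jointly continuous function over a compact set depends continuously on the parameter. Its range $Q$ is therefore an open interval. If $M_t(\omega)=m>0$ in any instance, (8) gives $\psi(m+\eta)<F_t(\omega)<\psi(m-\eta)$ for small $\eta>0$. Hence $F_t(\omega)=\psi(m)$.

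**The objective separates over loops.** For $m_1\ge\dots\ge m_n>0$, put $f(m,\ell)=\mathcal L((\psi(m_t))_t,\ell)$. Whenever $M_n>0$ everywhere, $M$ uniquely minimizes $\mathbb Ef$ among adapted positive nonincreasing processes. By (I2), Lemma 2 applies with $Z=[0,\infty)^T$, $k=n$ and $b=\infty$. So (5) holds, and by continuity it also holds when coordinates are tied.

**All loops carry the same measure.** Fix $t<n$ and $0<\alpha<\alpha'$, and put $\eta=\alpha/2$. For $x\in[\alpha,\alpha']$, take a one-point instance with gains
$$(2\alpha',\dots,2\alpha',\;x-\eta,\;x+\eta,\;\eta,\dots,\eta),$$
where $x-\eta$ is in position $t$. By (I3), its index is $M=(2\alpha',\dots,2\alpha',x,x,\eta,\dots,\eta)$.

For $x<y$ in $[\alpha,\alpha']$, each of the two instances prefers its own index to the other's. By (5), these two inequalities give
$$\eta\,\big|\nu_t([x,y])-\nu_{t+1}([x,y])\big|\le(y-x)\,(\nu_t+\nu_{t+1})([x,y]).$$
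Refining partitions shows that $\nu_t=\nu_{t+1}$. Let $\mu$ be the image of this common measure under $\psi$, and set $c=\psi^{-1}$ and $q_0=\psi(1)$. Then (5) becomes (4). ∎

**Consequences for regularization.** Suppose $\mathcal L=\sum_tp_t\ell_t+R(F)$ satisfies (4). We have $\sum_tp_t\ell_t=\ell_T+\sum_{t\le n}F_t\Delta_t$. Varying $F_1$ and comparing coefficients of $\Delta_1$ shows that $\mu$ is Lebesgue measure. Hence $R=\sum_t\varphi(F_t)$ for outputs in $Q$, with $\varphi'=-c$.

Now let $T\ge3$ and $R=\sum_tf_t(p_t)$, with each $f_t$ continuous and strictly convex. This objective is regular. Its mixed difference in $F_1,F_2$ with a small step $\eta$ is $2f_2(p_2)-f_2(p_2+\eta)-f_2(p_2-\eta)<0$. Formula (4) would make this difference zero, so the objective is not budget-optimal.

## Appendix C: Merging Exit Rules

Here the instance need not be finite, and $\ell\in[0,1]^T$. An example consists of a fully unrolled trajectory and its losses. For $\theta\in[0,1]$, define
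$$R_\theta(\tau)=\mathbb E\big[(1-\theta)\ell_\tau+\theta\tau/T\big].$$
For $\theta<1$, minimizing $R_\theta$ is the same as minimizing $J_c$ at $c=\theta/((1-\theta)T)$.

Let $\mathcal G$ be a class of binary tests of the visible history, with VC dimension $D\ge1$ and the usual measurability conditions. Let $\mathcal H$ contain the rules that exit when a test $g\in\mathcal G$ first fires, or at loop $T$ if it never does.

**Theorem 4 (Formal version of Theorem 2).** *Let $\varepsilon,\delta\in(0,1/2)$. From*
$$O\!\left(\frac{D\log(T/\varepsilon)+\log^3(1/\varepsilon)\,\log(1/(\varepsilon\delta))}{\varepsilon^2}\right)$$
*independent examples, one can construct a deterministic gate such that, with probability at least $1-\delta$,*
$$R_\theta(\tau_{1-\theta})\le\inf_{\sigma\in\mathcal H}R_\theta(\sigma)+\varepsilon\qquad\text{for all }\theta\in[0,1].$$

The main step is the following lemma, whose bounds do not involve $T$ or $\mathcal H$.

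**Lemma 3.** *Let $K=2^r\ge2$ and $\theta_k=(k-\frac12)/K$. Let $\sigma_1,\dots,\sigma_K$ be any exit rules, and let $\eta>0$. From $r\lceil2\eta^{-2}\ln(2K^5/\delta)\rceil$ examples, one can construct exit rules $\rho_1\ge\dots\ge\rho_K$, ordered pointwise, such that with probability at least $1-\delta$,*
$$R_{\theta_k}(\rho_k)\le R_{\theta_k}(\sigma_k)+4r\eta\quad\text{for all }k.$$

*Proof.* Start with $\rho_k=\sigma_k$, in blocks of size one. In each of $r$ rounds, merge adjacent pairs of blocks using a fresh batch of $N=\lceil2\eta^{-2}\ln(2K^5/\delta)\rceil$ examples. We keep the rules ordered within each block and show that a round raises each $R_{\theta_k}(\rho_k)$ by at most $4\eta$.

**Reduction to a grid.** Consider adjacent blocks $A<B$, each of size $m$, and let $\theta_*=(\max A)/K$. Define
$$X_t=\#\{k\in A:\rho_k>t\},\qquad Y_t=\#\{k\in B:\rho_k>t\}.$$
Both are adapted and nonincreasing in $t$. Hence every upward-closed set $Z\subseteq\{0,\dots,m\}^2$ defines an exit rule $\zeta_Z$ by
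$$\zeta_Z>t\iff(X_t,Y_t)\in Z\qquad(t\le n).$$
Unions and intersections of sets correspond to maxima and minima of rules. Since each block is ordered, the rules in $A$ correspond to the sets $\{x\ge i\}$ and those in $B$ to the sets $\{y\ge j\}$, for $1\le i,j\le m$.

For any subset $E$ of the grid, put
$$\Gamma(E)=\mathbb E\sum_{t\le n}\big((1-\theta_*)\Delta_t-\theta_*/T\big)\mathbf 1\{(X_t,Y_t)\in E\},$$
and let $\hat\Gamma$ be its empirical version on the fresh batch. Both are additive in $E$, and $R_{\theta_*}(\zeta_Z)=R_{\theta_*}(1)-\Gamma(Z)$.

**Estimating rectangles.** A monotone path visits a rectangle during one interval of loops, say $u\le t<v$. For a rectangle, the sum above thus telescopes to
$$(1-\theta_*)(\ell_u-\ell_v)-\theta_*(v-u)/T\in[-1,1].$$
There are fewer than $K$ merges, each with at most $K^4$ rectangles. Apply Hoeffding's inequality conditionally on the earlier batches. With probability at least $1-2K^5e^{-N\eta^2/2}\ge1-\delta$, every rectangle in every merge satisfies $|\hat\Gamma-\Gamma|\le\eta$. Assume this from now on.

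**One merge.** An upward-closed set has the form $Z=\{y\ge z(x)\}$ for a nonincreasing profile $z:\{0,\dots,m\}\to\{0,\dots,m+1\}$. Let $\kappa(Z)$ be the number of distinct values of $z$. Choose $Z$ to maximize
$$\hat\Gamma(Z)-\eta\,\kappa(Z).\tag{9}$$
Set $\rho_k'=\max(\rho_k,\zeta_Z)$ for $k\in A$ and $\rho_k'=\min(\rho_k,\zeta_Z)$ for $k\in B$. The merged block is ordered.

We do not need $\hat\Gamma(Z)$ to be accurate. The penalty will cancel the estimation error on each region where a rule changes.

**Rules that lose loops.** Let $k\in B$ correspond to $\{y\ge j\}$, and put $E=\{y\ge j\}\setminus Z$. Suppose $z$ has $s$ distinct values greater than $j$. Then $E$ is a disjoint union of $s$ rectangles. The set $Z\cup E$ has profile $\min(z,j)$, so $\kappa(Z\cup E)\le\kappa(Z)-s+1$. Maximality in (9) gives $\hat\Gamma(E)\le(1-s)\eta$. Therefore
$$R_{\theta_*}(\rho'_k)-R_{\theta_*}(\rho_k)=\Gamma(E)\le(1-s)\eta+s\eta=\eta .$$

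**Rules that gain loops.** Let $k\in A$ correspond to $\{x\ge i\}$, and put $E=Z\cap\{x<i\}$. Suppose $z$ has $s$ distinct values on the columns $x<i$. Then $E$ is a disjoint union of at most $s$ rectangles. At most one of these values also occurs on the other columns, so the upward-closed set $Z\setminus E$ has $\kappa(Z\setminus E)\le\kappa(Z)-s+2$. Maximality gives $\hat\Gamma(E)\ge(s-2)\eta$. Therefore
$$R_{\theta_*}(\rho'_k)-R_{\theta_*}(\rho_k)=-\Gamma(E)\le2\eta .$$

**Returning to each rule's own price.** We have $R_\theta(\tau)/(1-\theta)=\mathbb E\ell_\tau+\frac{\theta}{1-\theta}\mathbb E\tau/T$. Rules in $A$ gain loops and have $\theta_k<\theta_*$. Rules in $B$ lose loops and have $\theta_k>\theta_*$. In both cases,
$$\frac{R_{\theta_k}(\rho'_k)-R_{\theta_k}(\rho_k)}{1-\theta_k}\le\frac{R_{\theta_*}(\rho'_k)-R_{\theta_*}(\rho_k)}{1-\theta_*}\le\frac{2\eta}{1-\theta_*}.$$
Since $|\theta_k-\theta_*|\le m/K\le1-\theta_*$, we have $1-\theta_k\le2(1-\theta_*)$. The increase is thus at most $4\eta$. ∎

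*Proof of Theorem 4.* Choose $K=2^r\in[4/\varepsilon,8/\varepsilon)$ and $\eta=\varepsilon/(16r)$.

By Sauer's lemma, $\mathcal H$ produces at most $(eNT/D)^D$ patterns of exits on $N\ge D$ examples. Take $N=O(\varepsilon^{-2}(D\log(T/\varepsilon)+\log(1/\delta)))$. By symmetrization and Hoeffding's inequality, with probability $1-\delta/2$ the empirical means of $\ell_\sigma$ and $\sigma/T$ are within $\varepsilon/4$ of their expectations for all $\sigma\in\mathcal H$. An empirical minimizer $\sigma_k$ of $R_{\theta_k}$ is then within $\varepsilon/2$ of the best rule in $\mathcal H$, for every $k$.

Apply Lemma 3 on new examples with failure probability $\delta/2$, and set
$$F_t=\tfrac1K\,\#\{k:\rho_k\le t\}.$$
Because the $\rho_k$ are ordered, $\tau_{1-\theta}=\rho_k$ for $\theta\in[\frac{k-1}K,\frac kK)$. Every $R_\theta(\tau)$ is 1-Lipschitz in $\theta$, so the total error is at most $\varepsilon/2+4r\eta+1/K\le\varepsilon$. At $\theta=1$, the rule $\tau_0=1$ is optimal. ∎

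**From prices to budgets.** Fix $\sigma\in\mathcal H$. The minimax theorem, applied over $\theta$, gives a mixture of thresholds with loss at most $\mathbb E\ell_\sigma+\varepsilon$ and average depth at most $\mathbb E\sigma+\varepsilon T$. This is the form stated in Theorem 2.

**Near-optimality.** Take $T=2$, $\theta=1/2$ and $\ell=(y,0)$ for a binary label $y$. The excess of $R_\theta$ is then one quarter of the excess error in predicting $y$ by the decision to continue. For $D\ge2$, agnostic classification needs $\Omega(D/\varepsilon^2)$ examples to reach excess error $\varepsilon$ with a small constant failure probability [21, Chapter 14]. So even one price needs this many examples.

**Computational cost.** The learner makes $K=O(1/\varepsilon)$ calls to an empirical risk minimizer for $\mathcal H$, which may itself be expensive. All other steps take polynomial time. In particular, (9) is a dynamic program over columns, since $\kappa-1$ counts the changes of $z$. The resulting gate is larger than Ouro's single linear unit: per loop, it evaluates $K$ tests and performs $O(K\log K)$ further operations.
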